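# On Clusterings That Mix in Nearly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive spectral clustering cuts an $\epsilon$ fraction of the edges of a graph and leaves clusters on which a random walk mixes in about $\log^3 n/\epsilon^2$ steps. Arguments based on conductance cannot get below $\log^2 n/\epsilon^2$. We show that, up to lower-order factors, $\log n/\epsilon^2$ steps suffice in every weighted graph, provided the clusters may together borrow one percent of the weight of each edge. This is optimal in both $n$ and $\epsilon$. For bounded degree and fixed $\epsilon$, no borrowing is needed: each cluster $C$ mixes on its own in $\log|C|\,(\log\log|C|)^{O(1)}$ steps, nearly as fast as any bounded-degree graph of its size.

## 1 Introduction

Kannan, Vempala and Vetta [9] judge a clustering by two numbers: the smallest conductance of a cluster, and the fraction $\epsilon$ of the edge weight that runs between clusters. Their spectral algorithm views each cluster as a Markov chain, and the eigenvalue gap of that chain certifies its quality. In many uses of such clusterings it is the chain that matters, as in property testing [7], unique games [21] and sparsification [20]. We ask how fast the clusters of an arbitrary graph can be made to mix.

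For conductance the corresponding question is well understood. Clusters of conductance about $\epsilon/\log n$ always exist. The logarithm is necessary [1], and essentially so in bounded degree [17]. Recent algorithms come close to this bound [2, 3].

Passing from conductance to random walks, however, squares the logarithm. Cheeger's inequality gives an eigenvalue gap of $\epsilon^2/\log^2 n$, and hence a mixing time of $\log^3 n/\epsilon^2$. Choosing the clusters extremally and using the conductance of small sets [13, 15] reduces this to $\log^2 n/\epsilon^2$. Conductance alone can give no more, since a cycle of length $\log n/\epsilon$ has the same conductance and takes that long to mix. We know of no better published bound.

In this paper we remove the square. In section 2 we define what it means for clusters to borrow edges, state the results and prove a matching lower bound. In section 3 we construct a single rapidly mixing cluster to which vertices may belong fractionally (theorem 4). In section 4 we use it to cluster any weighted graph (theorem 1), and to cluster bounded-degree graphs into induced subgraphs (theorem 2).

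### 1.1 Clustering with Dirichlet Eigenvectors

Rather than cutting recursively, we shrink a set $U$ so as to decrease its lowest Dirichlet eigenvalue plus a multiple of the logarithm of its size. The losses then add up as eigenvalues, and a square root is taken only at the end. The resulting set mixes rapidly once its vertices are weighted by the squared eigenvector.

The difficulty is that these weights may be extremely uneven. We deal with this in three steps. First we confine their logarithms to an interval of length $(\log\log n)^{O(1)}$. Next we reweight so that a constant fraction of the mass lies on vertices of nearly full weight; these vertices form the cluster. Finally, in bounded degree, we replace the remaining fractional vertices by a sparse network of short paths.

Several tools are borrowed. The penalized eigenvalue follows the extremal arguments of Komlós and Szemerédi [11] and Rothaus [18]. Lemma 5 is the spectral profile method of Goel, Montenegro and Tetali [6], and lemma 8 is a form of IMS localization [4]. The reweighting uses Rubio de Francia's iteration [19] and a logarithmic test function in the style of Moser [16]. The random thresholds of section 4.1 are those of Kleinberg and Tardos [10]. The network relies on the theorem of Marcus, Spielman and Srivastava [14], applied by repeated halving as in [8].

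## 2 How Fast Can a Cluster Mix?

A *chain* $(a,\mu)$ on a finite set $V$ consists of symmetric weights $a_{xy}\ge0$ for $x\ne y$, and masses $\mu(x)>0$ with $\sum_y a_{xy}\le\mu(x)/2$. Its transition matrix has $P(x,y)=a_{xy}/\mu(x)$, and the remaining probability is placed on the diagonal. Thus $P$ is reversible and positive semidefinite, with stationary distribution $\pi=\mu/\mu(V)$. The *mixing time* is the least $t$ such that
$$|P^t(x,y)/\pi(y)-1|\le 1/2\quad\text{for all }x,y.$$

Sums over $xy$ run over unordered pairs, and $\nabla f=f(x)-f(y)$. We write $\mathcal E_a(f)=\sum_{xy}a_{xy}(\nabla f)^2$, and $a(\partial S)$ for the weight leaving $S$.

A weighted graph without isolated vertices is a chain with $\mu(x)=2\sum_y a_{xy}$. A *clustering* is a partition $\{C_i\}$ of $V$. Its *cost* is the fraction of the edge weight that joins different clusters.

**Definition 1.** *A $\zeta$-extension of a clustering gives each $C_i$ a chain $(h^i,\nu^i)$ on a set $D_i\supseteq C_i$ such that:*

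1. *$\nu^i=\mu$ on $C_i$, and $\nu^i(D_i\setminus C_i)\le\zeta\mu(C_i)$.*
2. *$h^i_{xy}\ge(1-\zeta)a_{xy}$ for $x,y\in C_i$.*
3. *$\sum_i h^i_{xy}\le a_{xy}$ for every pair.*

So each walk spends at most a $\zeta$ fraction of its time outside its cluster, and all the walks fit into the graph simultaneously. When $\zeta=0$ we recover the lazy version of the chain that [9] attaches to a cluster.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for all $\epsilon,\zeta\in(0,1/2]$. Every weighted graph on $n\ge3$ vertices has a clustering of cost at most $\epsilon$ with a $\zeta$-extension in which every chain has mixing time at most*
$$\frac{\ln n}{\zeta\epsilon^2}\left(\ln\frac{\ln n}{\epsilon\zeta}\right)^{c}.$$

For an unweighted graph of maximum degree at most $\Delta$, the *walk on* $C$ has unit masses and weight $1/(2\Delta)$ on each edge of the induced subgraph $G[C]$.

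**Theorem 2.** *There is an absolute constant $c$ such that the following holds for all $\epsilon\in(0,1/2]$. Every graph of maximum degree at most $\Delta$ has a clustering of cost at most $\epsilon$ in which the walk on each cluster $C$ has mixing time at most*
$$\ln|C|\cdot\left(\frac{\Delta\ln\ln(|C|+15)}{\epsilon}\right)^{c}.$$

Both proofs give algorithms. Counting real arithmetic operations and eigenvector computations, their expected running time is polynomial in $n$, $1/\epsilon$ and $1/\zeta$.

Before turning to the proofs, we check that little room is left. A walk reaches at most $(\Delta+1)^t$ vertices in $t$ steps. So for fixed $\Delta$ and $\epsilon$, theorem 2 is optimal for every single cluster, up to the power of $\ln\ln|C|$.

For theorem 1, note that mixing time $\tau$ implies an eigenvalue gap of at least $1/(2\tau)$. Summing over the chains of an extension gives, for every $f$,
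$$\sum_i\min_{z}\sum_{x\in C_i}\mu(x)|f(x)-z|^2\le2\tau\,\mathcal E_a(f).\tag{1}$$
In particular, every eigenvector of $I-P$ with eigenvalue well below $1/\tau$ is nearly constant on clusters.

**Proposition 3.** *Let $\epsilon\le1/6$. For infinitely many $n$ there is an $n$-vertex graph in which every extension of every clustering of cost at most $\epsilon$ has a chain of mixing time $\Omega\big(\ln n/(\epsilon^2\ln(1/\epsilon))\big)$.*

**Proof.** Take the torus $\mathbb Z_L^d$ with $L=\lfloor1/(2\epsilon)\rfloor$, so that $n=L^d$ and $\mu=4d$. At least half of its $dn/L$ axis-parallel cycles are uncut. Sum (1) over the functions $f_j(x)=e^{2\pi\mathrm i x_j/L}$. Each uncut cycle contributes at least $4dL$ to the left side. Hence $2d^2n\le2\tau\, dn(2\pi/L)^2$, and $\tau=\Omega(dL^2)$. $\square$

## 3 Finding a Soft Cluster

We establish mixing through the following condition.

**Definition 2.** *Weights $b$ and masses $\nu$ on a set $D$ are $(R,W)$-rapid if:*

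1. *$\min_z\sum\nu(f-z)^2\le R\,\mathcal E_b(f)$ for all $f$.*
2. *$\ln\frac{\nu(D)}{\nu(B)}\sum\nu f^2\le R\,\mathcal E_b(f)$ whenever $f$ is supported on a set $B$ with $\nu(B)\le e^{-W}\nu(D)$.*

Throughout this section, fix a chain $(a,\mu)$ and $N\ge3$ with $\mu(V)\le N\min\mu$. Fix also $\delta\in(0,1)$ and an integer $\ell$ with $e^\ell\ge(\ln N)/\delta$. We assume that $\ell$ exceeds a sufficiently large absolute constant. Put
$$\Lambda=\frac{\delta^2}{\ell^8\ln N},\qquad T=\left\lceil\frac{\ell^2}{\Lambda}\right\rceil,\qquad W=\ell^5,\qquad R=\frac{\ell^{23}\ln N}{\delta^2}.$$
Note that $\ln T=O(\ell)$. Norms are in $L^2(\mu)$ unless indicated otherwise.

For nonempty $U\subseteq V$, let $\lambda(U)$ be the minimum of $\mathcal E_a(f)/\|f\|^2$ over $f$ supported on $U$. Then $\lambda(U)\le1/2$. Let $\varphi_U\ge0$ be a minimizer of unit norm, and put $\pi_U=\mu\varphi_U^2$.

**Theorem 4.** *There are nonempty sets $S\subseteq D\subseteq V$, a function $q:V\to[0,1]$ supported on $D$, and weights $b$ on $D$ with the following properties. Here $m=\sum\mu q$ and $c_1=1/2304$.*

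*(i) $q\ge c_1$ on $S$ and $m\le5\mu(S)$. Also $a(\partial S)\le\delta m/c_1$ and $\sum_{xy}a_{xy}|\nabla q|\le\delta m$.*

*(ii) The weights $b$ and masses $\mu q$ are $(R,W)$-rapid on $D$.*

*(iii) $b\le2a$ and $\sum_yb_{xy}\le3\ell^2\mu(x)q(x)$. The excesses $\big(b_{xy}-a_{xy}(q(x)+q(y))\big)_+$ sum to at most $2\delta m$.*

*(iv) $\lambda(D)\le\delta^2$. On $D$ we have $q\ge e^{-W}$ and $\max\varphi_D^2\le e^W\min\varphi_D^2$.*

The proof occupies the rest of this section. We use three elementary facts. Since $(I-P)\varphi_U=\lambda(U)\varphi_U$ on $U$, expanding the square gives
$$\mathcal E_a(\varphi_Uf)=\lambda(U)\|\varphi_Uf\|^2+\sum_{xy}a_{xy}\varphi_U(x)\varphi_U(y)(\nabla f)^2.\tag{2}$$
For $x\in U$ we have $\sum_ya_{xy}\varphi_U(y)\le\mu(x)\varphi_U(x)$. So taking $f=1_{U\setminus X}$ in (2) gives
$$\lambda(U\setminus X)\le\lambda(U)+2\pi_U(X)\qquad\text{if }\pi_U(X)\le1/2.\tag{3}$$
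Finally, by Cauchy–Schwarz,
$$\int_0^\infty a(\partial\{f^2>s\})\,ds=\sum_{xy}a_{xy}|\nabla(f^2)|\le\|f\|\sqrt{\mathcal E_a(f)}.\tag{4}$$

### 3.1 Stable sets

**Lemma 5.** *Let $Q$ be a positive semidefinite reversible Markov matrix with stationary distribution $\pi$. Suppose the weights $\pi(x)Q(x,y)$ and masses $\pi$ are $(R',W')$-rapid, where $R',W'\ge1$. Then the mixing time is $O\big(R'(W'+\ln\ln(3/\min\pi))\big)$.*

**Proof.** Work in $L^2(\pi)$, and let $\mathcal E$ be the form of these weights. Put $h_t=Q^t(x,\cdot)/\pi$ and $s_t=\|h_t\|^2\le1/\min\pi$. Since $Q^2\preceq Q$, we have $s_{t+1}\le s_t-\mathcal E(h_t)$.

The function $f=(h_t-s_t/4)_+$ has $\|f\|^2\ge s_t/2$. Its support $B_{x,t}$ has $\pi(B_{x,t})\le4/s_t$. So while $s_t\ge16e^{W'}$,
$$\mathcal E(h_t)\ge\mathcal E(f)\ge\frac{s_t\ln s_t}{4R'},\qquad\text{and hence}\qquad\ln s_{t+1}\le\Big(1-\frac1{4R'}\Big)\ln s_t.$$
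After that, $s_t-1$ shrinks by a factor $1-1/R'$ at each step. Once $s_t\le3/2$ for every starting point, Cauchy–Schwarz gives $|Q^{2t}(x,y)/\pi(y)-1|\le1/2$. $\square$

Observe that the second condition of definition 2 was used only for the sets $B_{x,t}$.

When $\varphi_U>0$ on $U$, define
$$Q_U(x,y)=\frac{P(x,y)\varphi_U(y)}{(1-\lambda(U))\varphi_U(x)}\qquad(x,y\in U).$$
This Markov matrix is positive semidefinite and reversible with respect to $\pi_U$. Call $U$ *stable* if:

(a) $\varphi_U^2\ge\Lambda/(2\mu(U))$ on $U$.

(b) All other eigenvalues of $I-P$ restricted to $U$ are at least $\lambda(U)+\Lambda/2$.

(c) $Q_U$ has mixing time at most $T$.

Let $\Phi(U)=\lambda(U)+\Lambda\ln\mu(U)$.

```
Shrink(U)
The candidates are: U minus one vertex; the two sign sets of a second
  eigenvector on U; and the sets B_{x,t} of Q_U (if defined), for t ≤ T.
While a nonempty candidate B ≠ U has Φ(B) ≤ Φ(U), replace U by B.
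```

**Lemma 6.** *Shrink returns a stable set and does not increase $\Phi$.*

**Proof.** Let $U$ be the output. If (a) failed at $x$, then by (3) deleting $x$ would raise $\lambda$ by at most $\Lambda\mu(x)/\mu(U)$, and so would not raise $\Phi$. If (b) failed, both sign sets would have $\lambda<\lambda(U)+\Lambda/2$, and one of them has at most half the mass. Hence (a) and (b) hold.

By (a), a candidate $B$ with $\pi_U(B)\le\Lambda^2/4$ has $\mu(B)/\mu(U)\le\pi_U(B)^{1/2}$. Since it was rejected, $\lambda(B)-\lambda(U)\ge\frac\Lambda2\ln(1/\pi_U(B))$. By (2), the proof of lemma 5 applies with $R'=2/\Lambda$ and $W'=\ln(4/\Lambda^2)$. It gives mixing time $O(\ell/\Lambda)\le T$. $\square$

**Lemma 7.** *Let $U$ be stable, $\emptyset\ne A\subseteq U$ and $d=\lambda(A)-\lambda(U)$.*

*(i) If $\pi_U(A)\le1/2$, then $d\ge\ln(1/\pi_U(A))/(10T)$.*

*(ii) If $d\le1/(4T)$, then $\varphi_A\le3\varphi_U$.*

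*(iii) $\|\varphi_A-\varphi_U\|^2\le4d/\Lambda$.*

**Proof.** The ratio $\psi=\varphi_A/\varphi_U$ satisfies $Q_U\psi\ge(1-2d)\psi$ and $\sum\pi_U\psi^2=1$. By (c),
$$(1-2d)^T\max\psi\le\tfrac32\sum\pi_U\psi\le\tfrac32\min\{1,\ \pi_U(A)\max\psi\}.$$
This gives (ii). In case (i) it gives $(1-2d)^T\le\pi_U(A)^{2/5}$, which suffices when $d\le1/4$. For larger $d$, use $T\ge\ln(2N/\Lambda)\ge\ln(1/\pi_U(A))$. Finally, (b) gives $1-\langle\varphi_A,\varphi_U\rangle^2\le2d/\Lambda$, and (iii) follows. $\square$

### 3.2 Flattening the eigenvector

The ratio of two eigenvectors can be confined to a window, at a price that is a small fraction of the difference of their eigenvalues. Put $\theta=3/\ell^2$.

**Lemma 8.** *Let $U\subseteq U^-$ have eigenvectors $\varphi$ and $\varphi^-$, positive on their respective sets. There is $U'\subseteq U$ on which $\ln(\varphi/\varphi^-)$ varies by at most $2\ell$, with*
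$$\lambda(U')\le\lambda(U)+\theta\big(\lambda(U)-\lambda(U^-)\big).$$

**Proof.** Let $\psi=\varphi/\varphi^-$. On $U$ we have $\psi(x)\psi(y)(\nabla\ln\psi)^2\le(\nabla\psi)^2$. So (2), applied to $U^-$, gives
$$\sum_{xy\subseteq U}a_{xy}\varphi(x)\varphi(y)(\nabla\ln\psi)^2\le\lambda(U)-\lambda(U^-).$$
Let $\chi_s=(1-|\ln\psi-s|/\ell)_+$. Then $\int\chi_s^2\,ds=2\ell/3$ and $\int(\nabla\chi_s)^2ds\le(2/\ell)(\nabla\ln\psi)^2$. Integrating (2) with $f=\chi_s$ shows that some $\varphi\chi_s$ has Rayleigh quotient within the stated bound. Take $U'$ to be its support. $\square$

The set $U'$ need not be stable, and shrinking it changes the eigenvector again. We therefore iterate. We maintain a list $V=U_0\supseteq U_1\supseteq\dots\supseteq U_k$ with eigenvectors $\varphi_j$, where $\varphi_0$ is constant. Write $d_j=\lambda(U_j)-\lambda(U_{j-1})$ and $d_0=0$, and let $\eta=1/(4T)$.

```
Flatten
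Start with U_0 = V and U_1 = Shrink(V).
Repeat, with U_k the last set of the list:
  Apply Lemma 8 to U_k ⊆ U_{k-1}, and append U_{k+1} = Shrink(U').
  If d_{k+1} < η, return U_{k+1}.
  While the last index j has j ≥ 2 and d_j > d_{j-1}/2,
    delete U_{j-1} from the list and renumber.
```

**Lemma 9.** *Flatten returns a stable set $U$ with $\lambda(U)\le5\Lambda\ln N$ and $\max_U\varphi_U\le e^{O(\ell^2)}\min_U\varphi_U$.*

**Proof.** Every round but the last makes the last set smaller, so the algorithm stops. At the start of a round we have $\eta\le d_j\le d_{j-1}/2$ for $2\le j\le k$. Hence $k=O(\ell)$.

We first bound the eigenvalue. Let
$$s(d)=1-\theta\log_{3/2}\max\{1,2d/\eta\}.$$
This function is nonincreasing, and lies in $[1/2,1]$ for $d\le1$. We claim that, at all times and for all $j\ge1$,
$$d_js(d_j)\le\Lambda\ln\frac{\mu(U_{j-1})}{\mu(U_j)}+\theta d_{j-1}.\tag{5}$$
For a newly appended set this follows from lemmas 6 and 8. A deletion replaces $d=d_{j-1}$ and $d'=d_j$ by their sum, where $d'\ge\max\{\eta,d/2\}$. Then $d+d'\ge\frac32\max\{d,\eta/2\}$, so $s(d+d')\le s(d)-\theta$. Therefore
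$$(d+d')s(d+d')\le d\,s(d)+d's(d')-\theta d.$$
Adding the two old instances of (5) now gives the new one.

Summing (5) yields $(1/2-\theta)\lambda(U_k)\le\Lambda\ln N$. The final step adds less than $\eta$, which proves the first bound.

The function $\ln(\varphi_j/\varphi_{j-1})$ varies by at most $2\ell$ on $U_{j+1}$. Deletions preserve this, since they only replace a successor by a subset. So on the output $U$, the function $\ln\varphi_k$ varies by at most $2k\ell$. Since $\min_U\varphi_k^2\le1/\mu(U)$, lemma 7(ii) gives $\varphi_U^2\le9e^{4k\ell}/\mu(U)$. Property (a) supplies the lower bound. $\square$

### 3.3 Moving the mass to the top

**Proof (of Theorem 4).** Let $U$ be the set from lemma 9, and write $\varphi=\varphi_U$ and $\pi=\pi_U$.

*Removing the peak.* Let $M(s)=\mu\{\varphi\ge s\}$, and choose $t$ to maximize $t^{\ell^2}M(t)$. Put
$$M=M(t),\qquad\vartheta=t^2M,\qquad\sigma=\vartheta/T^2.$$
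Comparing $t$ with $\min_U\varphi$ gives $M\ge e^{-O(\ell^4)}\mu(U)$, so $e^{-O(\ell^4)}\le\vartheta\le1$. The set $X=\{\varphi\ge2t\}$ has
$$\pi(X)\le\sum_{i\ge1}(2^{i+1}t)^2\,2^{-i\ell^2}M\le\sigma.$$

Start with $D=U\setminus X$. While some $x\in D$ has $\varphi_D(x)^2<\sigma\varphi(x)^2$, delete it. By (3) this deletion costs at most $2\sigma\pi(x)$. At the end we thus have $\lambda(D)\le\lambda(U)+4\sigma$, and lemma 7 gives
$$\sigma\varphi^2\le\varphi_D^2\le36t^2\ \text{ on }D,\qquad\|\varphi_D-\varphi\|^2\le16\sigma/\Lambda.\tag{6}$$

Let $g=\varphi_D/(6t)\le1$. On $D$, define masses $\nu=\mu g^2$, weights $k_{xy}=a_{xy}g(x)g(y)$, and the operator
$$\mathcal Lf(x)=\frac1{\nu(x)}\sum_yk_{xy}(f(x)-f(y)).$$

*The reweighting.* Let $v$ be the function of $\varphi$ that is $0$ below $(1-\ell^{-2})t$, is $1$ above $t$, and is linear in between. By the choice of $t$, its support has mass at most $4M$. Since $(\nabla v)^2\le(\ell^2/t)\nabla v\,\nabla\varphi$,
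$$\mathcal E_k(v)\le\mathcal E_a(v)\le\frac{\ell^2}t\lambda(U)\sum\mu v\varphi\le9\ell^2\lambda(U)M.\tag{7}$$
The last step bounds the sum by $8tM$ outside $X$ and by $\pi(X)/(2t)$ on $X$.

The operator $I-\mathcal L$ and the resolvents $G_\alpha=\alpha(\mathcal L+\alpha)^{-1}$ are commuting Markov operators that preserve $\nu$. Let $\bar G$ be the average of the $\ell^2$ operators consisting of $I-\mathcal L$ and $G_{2^{-i}}$ for $0\le i\le\ell^2-2$. With $\kappa=\delta^2/\ell^5$, define
$$w=\frac14\sum_{j\ge0}2^{-j}\bar G^j(v+\vartheta),\qquad u=G_\kappa w,\qquad q=g^2u,\qquad b_{xy}=k_{xy}(u(x)+u(y)).$$
Then $\vartheta/2\le u\le1$ and $m=\sum\nu w\le5M/2$. Together with (6) and lemma 9, this proves (iv). Moreover $\bar Gw\le2w$, and so $\bar Gu\le2u$. Consequently
$$Gu\le2\ell^2u\quad\text{for each of the $\ell^2$ operators }G.\tag{8}$$

*Part (i).* By the spectral theorem and (7),
$$\sum\nu(v-G_\kappa v)^2\le\mathcal E_k(v)/\kappa=O(M/\ell).$$
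By (6), we have $g\ge1/12$ on all but $O(M/\ell)$ of the mass of $\{\varphi\ge t\}$. Since $u\ge G_\kappa v/4$, it follows that $q\ge\frac1{144}\cdot\frac18=2c_1$ on a set of mass at least $M/2\ge m/5$.

Next, $\mathcal Lu=\kappa(w-u)$, and $4(\nabla\sqrt u)^2\le\nabla u\,\nabla\ln u$. Hence
$$4\mathcal E_k(\sqrt u)\le\kappa\sum\nu(w-u)\ln u\le\kappa\sum\nu u\ln(1/u)=O(\delta^2m/\ell).$$
By (2),
$$\mathcal E_k(\sqrt u)\le\mathcal E_a(\sqrt q)=\lambda(D)m+\mathcal E_k(\sqrt u)\le\delta^2m.\tag{9}$$
Now (4) gives $\sum a_{xy}|\nabla q|\le\delta m$. It also gives a threshold $s\in[c_1,2c_1)$ for which $S=\{q>s\}$ has $a(\partial S)\le\delta m/c_1$. This set satisfies (i).

*Part (ii).* Let $f$ be supported on $B\subseteq D$, where $\pi(B)\le1/2$. By lemma 7(i),
$$\lambda(B)-\lambda(D)\ge\gamma:=\frac{\ln(1/\pi(B))}{20T}.$$
Put $\beta=1/W$, and choose a power of two $\alpha\in(\beta\gamma/4,\beta\gamma/2]$. Then $G_\alpha$ is one of the operators in (8). Let $z=G_\alpha u$, which takes values in $[e^{-W},1]$.

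For a pair $xy$, write $A=(f(x)^2+f(y)^2)/2$. Define
$$Y=\sum\nu uf^2,\qquad Z=\sum\nu zf^2,$$
$$\mathcal D=\sum_{xy}k_{xy}(z(x)+z(y))(\nabla f)^2,\qquad\mathcal F=\sum_{xy}k_{xy}A(\nabla\sqrt z)^2.$$
Applying (2) to $f\sqrt z$ gives
$$\gamma Z\le\mathcal E_k(f\sqrt z)\le\mathcal D+2\mathcal F.\tag{10}$$

Let $\omega=1+\beta\ln(1/z)$, so that $1\le\omega\le2$. On each pair,
$$\begin{aligned}
\nabla z\,\nabla(f^2\omega)&\le-\beta A\,\nabla z\,\nabla\ln z+2|\nabla z|\,|\nabla(f^2)|\\
&\le-4\beta A(\nabla\sqrt z)^2+4\sqrt{2A(z(x)+z(y))}\;|\nabla\sqrt z|\,|\nabla f|\\
&\le-2\beta A(\nabla\sqrt z)^2+\tfrac4\beta(z(x)+z(y))(\nabla f)^2.
\end{aligned}$$
Multiply the equation $\mathcal Lz=\alpha(u-z)$ by $\nu f^2\omega$ and sum over $D$. We obtain
$$\alpha(Y-2Z)\le-2\beta\mathcal F+\tfrac4\beta\mathcal D.$$
Adding $\beta$ times (10), and using $2\alpha\le\beta\gamma$, leaves $\alpha Y\le5\mathcal D/\beta$. By (8), $\mathcal D\le2\ell^2\mathcal E_b(f)$. Therefore
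$$\ln\frac1{\pi(B)}\sum\mu qf^2\le800\,\ell^2W^2T\,\mathcal E_b(f)\le\frac R2\,\mathcal E_b(f).\tag{11}$$

For the first condition of definition 2, subtract a $\pi$-median from $f$ and apply (11) to the positive and negative parts. For the second, (6) and $u\ge\vartheta/2$ give $\pi\le e^{W/2}\mu q/m$ on $D$. So a set holding a fraction $y\le e^{-W}$ of the mass $\mu q$ has $\pi(B)\le\sqrt y$, and (11) applies.

*Part (iii).* The first two bounds follow from $g,u\le1$ and from (8) for $I-\mathcal L$. The total excess is at most
$$\sum_{x\in D}u(x)g(x)\sum_{y\in V}a_{xy}(g(y)-g(x))_+\le\sum_{x\in D}u(x)g(x)\sum_{y\in V}a_{xy}(g(x)-g(y))_+,$$
because $Pg\le g$ on $D$. Also
$$\sqrt{u(x)}\,(g(x)-g(y))_+\le|\nabla\sqrt q|+\sqrt{g(x)g(y)}\,|\nabla\sqrt u|,$$
where the last term is absent if $y\notin D$. By Cauchy–Schwarz and (9), the total excess is at most $2\delta m$. $\square$

## 4 Performance Guarantees for Clusterings

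### 4.1 Worst-case guarantees

We use $S$ as a cluster and a multiple of $b$ as its borrowed weights. The remaining concern is that many clusters might borrow the same edge. To prevent this, we postpone each vertex with probability $q$ whenever it is used.

**Proof (of Theorem 1).** Let $\delta$ be a small constant times $\epsilon$. Make every vertex with $\mu(x)<\delta\mu(V)/n$ a singleton, so that we may take $N=n/\delta$. Choose the least admissible $\ell$ with $e^\ell\ge(\ln N)/(\delta\zeta)$. Put $Z=1+4\ln(1/\delta)$ and $I=\lceil6\ln(1/\delta)\rceil$.

```
Borrowing Algorithm
In each of I phases, let the working graph be induced by the unclustered
vertices, with their original masses. Until it is empty:
  Apply Theorem 4 to it, and make S a cluster.
  Draw s uniformly from [0,1]. Remove S and {q > s} from the working graph.
  Retire any remaining edge whose weights b in this phase exceed Z·a in total.
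Finally, make every unclustered vertex a singleton.
```

We first bound the cost. By (i), the values $m$ over all steps sum to at most $5\mu(V)$. So the boundaries of the sets $S$ and $\{q>s\}$, taken in the working graph, have total expected weight $O(\delta)\mu(V)$.

A step postpones expected mass at most $m\le5\mu(S)$. Thus each phase leaves, in expectation, at most $5/6$ of its mass unclustered. The final singletons therefore have expected mass at most $\delta\mu(V)$.

Now fix an edge $xy$ and a phase. Let $\Sigma$ be the running sum of $\max\{q(x),q(y)\}$. If the edge is retired, then either its excesses sum to at least $a_{xy}$, or $\Sigma\ge2\ln(1/\delta)$ while both ends are still present. By (iii), edges of the first kind have total weight $O(\delta)\mu(V)$. For the second kind, $e^\Sigma$ times the indicator that both ends are present is a supermartingale, since $(1-p)e^p\le1$. So this event has probability at most $\delta^2$ in each phase.

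Every inter-cluster edge touches an initial or final singleton, was retired, or lay in one of the boundaries above. The total edge weight is $\mu(V)/4$, so the expected cost is $O(\delta)\le\epsilon/2$. We repeat the algorithm until the cost is at most $\epsilon$.

It remains to define the chains. Singletons receive the trivial chain. Put $\xi=\zeta/\ell^3$, and give a cluster $S$ the chain on $D$ with
$$h_{xy}=(1-\zeta)a_{xy}1_{\{x,y\in S\}}+\xi b_{xy},\qquad\nu=\begin{cases}\mu&\text{on }S,\\6\ell^2\xi\mu q&\text{on }D\setminus S.\end{cases}$$
By (i) and (iii), this is a chain and satisfies the first two conditions of definition 1. Over all clusters, the weights $b_{xy}$ sum to at most $I(Z+2)a_{xy}=O(\ell^2)a_{xy}$. This gives the third condition.

Finally, $\xi\mu q\le\nu\le\mu q/c_1$ and $h\ge\xi b$. A set holding a fraction $y\le e^{-2W}$ of $\nu$ therefore holds at most a fraction $\sqrt y$ of $\mu q$. By (ii), the chain is $(2R/(c_1\xi),\,2W)$-rapid. Lemma 5 bounds its mixing time by $O(RW/\xi)$, as required. $\square$

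### 4.2 In the presence of bounded degrees

We now replace the borrowed weights by paths that belong to the cluster. This requires a sparsifier in which every node is responsible for only a few edges.

We use the following form of the theorem of [14], due to Kyng, Luh and Song [12]. For any vectors $y_i$ there are signs such that
$$\Big\|\sum\pm y_iy_i^T\Big\|\le4\Big\|\sum(y_iy_i^T)^2\Big\|^{1/2}.\tag{12}$$
Ezeunala and Jiang [5] find such signs in polynomial time, with $13$ in place of $4$.

**Lemma 10.** *Every connected weighted graph $H$ has a reweighted subgraph $H'$ whose Laplacian satisfies $\frac12L_H\preceq L_{H'}\preceq\frac32L_H$, and whose edges can be oriented with out-degrees $O(1)$.*

**Proof.** Let $H$ have $n'$ nodes and weights $w_{ij}$. Delete one row and the matching column from $L_H$, invert, and pad with zeros to obtain $\Gamma$. The vectors $v_{ij}=\sqrt{w_{ij}}\,\Gamma^{1/2}(e_i-e_j)$ satisfy $\sum v_{ij}v_{ij}^T=I$ on $\mathbb R^{n'-1}$.

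We have $|v_{ij}|^2=p_{ij}+p_{ji}$, where $p_{ij}=w_{ij}(\Gamma_{ii}-\Gamma_{ij})$. These numbers are nonnegative by the maximum principle, and $\sum_jp_{ij}\le1$.

Let $\alpha=\alpha_0/n'$ for a small constant $\alpha_0$. Divide the weight of each edge between its two directions in the ratio $p_{ij}:p_{ji}$. Then divide the arc $(i,j)$ into $\lceil p_{ij}/\alpha\rceil$ equal copies. Each node has at most $2/\alpha$ outgoing copies.

A copy leaving $i$ has a rescaled vector $v$ with $|v|^2\le\alpha$. Associate with it $y=(v,\sqrt\alpha\,e_i)$. The matrix $\sum yy^T$ has two diagonal blocks: $I$, and a diagonal matrix with entries at most $2$. Its norm is thus at most $3$.

Apply (12), keep the copies with a plus sign, and double their matrices $yy^T$. Do this $j$ times, where $\alpha_0/2<2^j\alpha\le\alpha_0$. As long as the norm is at most $4$, round $i$ changes the sum by $O(\sqrt{2^i\alpha})$. By induction, the total change is $O(\sqrt{\alpha_0})\le1/2$. The first block now gives the spectral bounds. The second shows that each out-degree is at most $5/\alpha_0$. $\square$

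We also need a standard fact about trees. Suppose a rooted tree has degrees at most $\Delta$, vertex masses at most $1$, and total mass at least $k\ge1$. Then it splits into subtrees with masses in $[k,(\Delta+2)k]$. To see this, repeatedly detach a lowest subtree of mass at least $k$, and join any remainder to the last one detached.

**Proof (of Theorem 2).** Assume $n\ge3$, and let $|\partial B|$ count the edges leaving $B$. Put $\delta=c_1\epsilon/(20\Delta)$ and $N=n$, and take the least admissible $\ell$. Write $X\lesssim Y$ for $X\le(\Delta\ell/\epsilon)^{O(1)}Y$.

**Claim 1.** Every nonempty graph with at most $n$ vertices and degrees at most $\Delta$ has a nonempty set $K$ with $|\partial K|=O(\epsilon)|K|$, whose walk has mixing time $\lesssim\ln n$.

The claim implies the theorem. Removing such sets one at a time cuts $O(\epsilon n)$ edges. To obtain bounds in terms of cluster size, apply this procedure to a piece of size $s\ge3$ with parameter $\epsilon/\lceil\log_2\ln s\rceil^2$. Recurse on those clusters whose size is at least $3$ and less than $\sqrt s$. Along the history of any vertex, the integer $\lceil\log_2\ln s\rceil$ strictly decreases, so the total cut is still $O(\epsilon n)$. Clusters of size two mix in $O(\Delta)$ steps. Setting isolated vertices aside and rescaling $\epsilon$ gives the theorem.

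We now prove the claim.

*Small sets.* Call a nonempty set $B$ *easy* if $|B|\le e^{2W}$ and $|\partial B|\le\epsilon|B|$. If we ever meet an easy set, we split $G[B]$ recursively by spectral sweep cuts, as in [9]. We cut whenever the sweep has at most $\epsilon/(6W)$ edges per vertex of its smaller side.

This cuts at most $\epsilon|B|/2$ edges, so some piece $K$ has $|\partial K|\le2\epsilon|K|$. By Cheeger's inequality its eigenvalue gap is $\Omega((\epsilon/\Delta W)^2)$. Its mixing time is thus $\lesssim1$, and we are done. So assume that no set examined below is easy.

*The core.* Apply theorem 4 to the walk on the whole graph. By (i), $|\partial S|\le\epsilon|S|/2$. Let $S'$ be the union of the components $B$ of $G[S]$ with $|\partial B|\le\epsilon|B|$. Then $|S'|\ge|S|/2$, and each of these components has more than $e^{2W}$ vertices.

Put $r=\lceil7W/\delta^2\rceil$ and $k=\lceil\Delta r/\epsilon\rceil\le e^W$. Using spanning trees, split $S'$ into connected *pieces* with sizes in $[k,(\Delta+2)k]$.

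*The cells.* Let $B$ be a ball of $G[D]$ with $|B|\le e^{2W}$. No level set of $\varphi_D1_B$ is easy, so (4) gives
$$\mathcal E_a(\varphi_D1_B)\ge(\epsilon/2\Delta)^2\pi_D(B)\ge2\delta^2\pi_D(B).$$
By (2) and (iv), the neighbors of $B$ in $D\setminus B$ have $\pi_D$-mass at least $\delta^2\pi_D(B)$. On the other hand, (iv) shows that $\pi_D(B)$ is at most $e^{3W}$ times the mass of the center. Since $(1+\delta^2)^r>e^{3W}$, every ball of radius $r$ has more than $e^{2W}$ vertices. Its $q$-mass is therefore at least $k$.

Choose a maximal set of vertices with pairwise distances greater than $2r$ in $G[D]$, and grow a breadth-first forest from them. Each tree has depth at most $2r$ and contains a ball of radius $r$. Split the trees into subtrees with $q$-masses in $[k,(\Delta+2)k]$. Call these *cells*, and root each at its top vertex. There are at most $m/k\le10|S'|/k$ cells.

*The network.* Contract each cell in the weights $b$. This gives a graph $H$, which is connected by (ii). Apply lemma 10 to it. For each arc $(i,j)$ of $H'$, choose an edge of $G$ between cells $i$ and $j$, and extend it along the two trees to the two roots. Call this path a *wire*; it has at most $4r+1$ edges. For each piece, choose one vertex, and call the tree path from it to the root of its cell an *anchor*.

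Let $K$ consist of $S'$, the roots, the wires and the anchors. Then
$$|K\setminus S'|=O(r|S'|/k)=O(\epsilon|S'|/\Delta),$$
and so $|\partial K|=O(\epsilon)|K|$.

*Mixing.* Let $\mathcal E_K$ be the form of the walk on $K$. Given $f$ on $K$, let $F$ be the function on $D$ that is constant on each cell and agrees with $f$ at the root.

By (iii), weighted degrees in $H'$ are $O(\ell^2\Delta k)$. An edge of $G$ lies only on wires whose arcs meet the cells of its endpoints. Cauchy–Schwarz along the wires therefore gives
$$\mathcal E_b(F)\lesssim\mathcal E_K(f).\tag{13}$$

Next, give every vertex of $K$ one route in $G[K]$ to a root. A root stays where it is. A vertex on a wire follows one such wire back to its tail. Any other vertex on an anchor follows that anchor. Each remaining vertex travels within its piece to the anchor and then follows it. All routes have length $\lesssim1$.

We count the routes through a vertex $x$ of cell $j$.

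- The $O(1)$ wires with tail $j$ carry $O(r)$ routes.
- A route on a wire with head $j$ moves down the tree of $j$, so it starts at $x$ or at an ancestor of $x$. There are $O(r)$ such routes.
- Since $q\ge c_1$ on $S'$, only $O(\Delta k)$ anchors start in cell $j$. Each carries $O(\Delta k)$ routes.
- At most $O(\Delta k)$ routes pass through $x$ within its piece.

The total is $\lesssim1$. Each cell has $q$-mass at least $1$, so Cauchy–Schwarz along the routes gives
$$\sum_Kf^2\lesssim\sum_DqF^2+\mathcal E_K(f).\tag{14}$$

Apply (14) to $f$ minus a suitable constant, and use (ii) and (13). This shows that $\min_z\sum_K(f-z)^2\lesssim R\,\mathcal E_K(f)$.

Now let $f$ be supported on a fraction $y\le e^{-2W}$ of $K$. Then $F$ is supported on at most $y|K|$ cells. Since $|K|=O(m)$, these hold a fraction $O(\Delta ky)\le\sqrt y$ of the $q$-mass. Using (ii), (13), (14) and $\ln(1/y)\le R$, we get $\ln(1/y)\sum_Kf^2\lesssim R\,\mathcal E_K(f)$.

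Thus the walk on $K$ is $(R',2W)$-rapid for some $R'\lesssim\ln n$. Lemma 5 completes the proof of the claim, and of theorem 2. $\square$

## 5 Conclusion

The quadratic loss in Cheeger's inequality is real for individual graphs, but it can be avoided when we are free to choose the clusters. Two questions remain.

- *Is borrowing ever necessary?* We have not proved theorem 1 for induced subgraphs of arbitrary degree. A wire uses only two of the edges at each of its vertices. As a result, theorem 2 improves on $\log^2n/\epsilon^2$ only when $\Delta/\epsilon$ is at most a small power of $\log n$.
- *How small can the overheads be?* The exponent $c$ from our proofs is large, and we have not tried to optimize it. The algorithms also compute polynomially many eigenvectors, and it would be useful to have a version that runs in nearly linear time.
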